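# Sharp spectral criteria for resolution independence of diffusion samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the exact-score DDPM sampler on a Hilbert space reaches a given Wasserstein accuracy in a number of steps independent of the resolution. The noise has trace-class covariance $C$, and the target is any law on the unit ball with second moment operator at most $\Sigma$. The two operators commute, and $\rho_j$ are the eigenvalues of $C^{-1}\Sigma$. With calibrated variances, the necessary and sufficient condition is $\sum_j\rho_j/(1+\log_+(1/\rho_j))<\infty$. With the usual initialization or the usual step variance, it is geometric decay of $\rho_j$. When a condition fails, one fixed target has error bounded below on every fine time grid.

The main tool is a dimension-free square function estimate for likelihood ratios sampled on a deterministic grid. It rests on a bound for how often a Gaussian random walk nearly crosses an arbitrary boundary.

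## 1 Introduction

A diffusion model turns data into Gaussian noise and generates samples by reversing this process in finitely many steps [7]. For data that are functions, the number of steps should stay bounded as the spatial resolution grows. This motivates using noise with a trace-class covariance $C$ [6, 11, 14].

Wang and Wang [16] prove two Wasserstein bounds that bear on this goal. For Gaussian tail targets in a Hilbert space, their step count depends on $\operatorname{Tr}C$ in place of the dimension. For early-stopped targets of bounded support in $\mathbb R^d$, with $C=I_d$, it grows like $\sqrt d$. We ask whether the two settings can be combined: *for which trace-class noises is the sampler resolution independent on bounded targets?*

**In this work** we answer the question in terms of the data covariance. Let $\Sigma$ bound the second moment operator of the target, and let $\rho_j$ be the eigenvalues of $C^{-1}\Sigma$. The two relevant conditions are

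$$\sum_j\frac{\rho_j}{1+\log_+(1/\rho_j)}<\infty, \tag{L}$$

$$\sup_{u\ge1}\ \frac1u\,\#\{j:\rho_j\ge e^{-u}\}<\infty. \tag{G}$$

Condition (G) says that the decreasing rearrangement of $(\rho_j)$ decays geometrically. The scheme of [16] is resolution independent if and only if (G) holds. After a change of variances that vanishes as the grid is refined, it is resolution independent if and only if (L) holds. Condition (L) lies strictly between the Cameron–Martin condition $\sum\rho_j<\infty$ and the Feldman–Hájek condition $\sum\rho_j^2<\infty$.

**Table 1.** Guarantees at a fixed early stopping time. The samplers and the class $\mathcal P(\Sigma)$ are defined in Section 2.

| Targets | Sampler | Guarantee | Result |
|---|---|---|---|
| Bounded, $C=I_d$ | standard | $\tilde O(\sqrt d)$ steps | [16] |
| Gaussian tail | standard | $\tilde O(\sqrt{\operatorname{Tr}C})$ steps | [16] |
| Finite entropy or information | DDPM type | dimension-free KL bounds | [1, 15] |
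| $\mathcal P(\Sigma)$ | calibrated | $\sum\rho_j<\infty$ suffices | argument of [3, 4] |
| $\mathcal P(\Sigma)$ | calibrated | (L) is necessary and sufficient | Theorem 3.3 |
| $\mathcal P(\Sigma)$ | standard | (G) is necessary and sufficient | Theorem 3.6 |

**Related work**

*Diffusion models on function spaces.* Pidstrigach et al. [14] prove well-posedness for targets bounded in the Cameron–Martin norm or having a regular density with respect to a Gaussian. Their Wasserstein bound assumes a Lipschitz score, which [16] derives from the tail assumption. Baldassari et al. [2] give sufficient spectral conditions for annealed Langevin sampling of Gaussian mixtures. We know of no earlier necessary and sufficient criterion.

*Dimension-free complexity.* The bounds of [1, 15] replace the dimension by entropy, mutual information or rate-distortion quantities. Condition (L) admits targets that have infinite mutual information with their noisy versions and give no mass to the Cameron–Martin space. Li and Yan [10] show that the posterior variance is essentially the only choice that avoids a per-step KL error proportional to $d$. They note that this concerns an upper bound, and leave the effect on the output open. In our setting the choice of variance provably changes the output.

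*Lower bounds and random translations.* Xun and Price [17] prove query lower bounds by hiding a narrow window of informative noise levels. Our counterexample to convergence without (L) uses that idea, with infinitely many windows and a covariance budget. Absolute continuity of randomly translated Gaussian measures is a classical subject [5], and we use the truncated second moment method from signal detection [8]. Absolute continuity controls the drift on average over time, whereas a sampler needs control at prescribed times.

**Our contributions are the following.**

- We prove that (L) characterizes resolution independence of the calibrated sampler, with an explicit rate (Theorem 3.3).
- We prove that (G) characterizes it for the standard sampler (Theorem 3.6).
- We determine which data spectra admit a suitable trace-class noise. The spectrum of Brownian motion admits none (Corollary 3.8).

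## 2 Preliminaries

### 2.1 Background and setting

Let $H=\ell^2$ with basis $(e_j)$. Let $C=\operatorname{diag}(c_j)$ and $\Sigma=\operatorname{diag}(\lambda_j)$ have positive, summable entries, and put $\rho_j=\lambda_j/c_j$.

**Assumption 1.** The target $P_0$ belongs to $\mathcal P(\Sigma)$, the set of laws on the closed unit ball of $H$ such that $\mathbb E\langle X_0,u\rangle^2\le\langle\Sigma u,u\rangle$ for all $u\in H$.

The forward process is $dX_t=-\frac12X_t\,dt+\sqrt C\,dB_t$. At resolution $d$ we keep its first $d$ coordinates, as in [6, 16], and write $P_t^d$ and $p_t^d$ for their law and density. We fix an early stopping time $\delta>0$ and put $S=1/(e^\delta-1)$.

**Time discretization.** A *schedule* is a grid $0=s_0<\dots<s_N=S$ with $\Delta_k:=s_{k+1}-s_k\le S/8$. Its forward times are $t_k=\log(1+1/s_k)$, so $t_0=\infty$, $t_1=T$ and $t_N=\delta$. Every sufficiently fine grid on $[\delta,T]$ with $T$ large has this form. The *uniform schedule* is $s_k=kS/N$, with $N\ge8$.

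The two variances of [7] are

$$\beta_k=1-e^{t_{k+1}-t_k},\qquad \tilde\beta_k=\beta_k\,\frac{1-e^{-t_{k+1}}}{1-e^{-t_k}},\qquad 0\le k<N .$$

Given $\sigma_k^2\in[\tilde\beta_k,\beta_k]$ and independent $z_k\sim\mathcal N(0,C)$ in $\mathbb R^d$, set

$$Y_1=\sigma_0z_0,\qquad Y_{k+1}=\frac{Y_k+\beta_k\,C\nabla\log p^d_{t_k}(Y_k)}{\sqrt{1-\beta_k}}+\sigma_kz_k\quad(k\ge1). \tag{1}$$

- The sampler is *calibrated* if $\sigma_k^2=\tilde\beta_k$ for all $k\ge0$. It then starts from $\mathcal N(0,(1-e^{-T})C)$.
- It is *standard* if it starts from $\mathcal N(0,C)$, or if $\sigma_k^2=\beta_k$ for all $k\ge1$. The scheme of [16] does both.

Let $Q^d$ be the law of $Y_N$, and define

$$\operatorname{Err}(P_0)=\sup_d\mathcal W_2(P_\delta^d,Q^d).$$

A sampler is *resolution independent* if $\sup_{P_0\in\mathcal P(\Sigma)}\operatorname{Err}(P_0)$ can be made arbitrarily small by the choice of schedule.

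**Notation.** The letter $K_0$ denotes universal constants, and $K$ denotes constants depending only on $C,\Sigma,\delta$. Both may change from line to line. We put

$$\Psi(u)=\sum_j\frac{\rho_j}{u+\log_+(1/\rho_j)}\quad(u\ge1),\qquad r_0=\min\{\sqrt{\lambda_1},\tfrac12\}.$$

Condition (L) says that $\Psi(1)<\infty$. In that case $\Psi(u)\to0$ as $u\to\infty$, and $\Psi(tu)\ge\Psi(u)/t$ for $t\ge1$.

### 2.2 Foundational ideas based on likelihood ratios

We use the coordinates of stochastic localization [13]. Let $X\in\mathbb R^d$ consist of the first $d$ coordinates of $C^{-1/2}X_0$, and let $\mu$ be its law. Then $\mu$ has bounded support and $\mathbb E XX^\top\preceq R:=\operatorname{diag}(\rho_j)_{j\le d}$. Define

$$L_s(x,y)=e^{\langle x,y\rangle-s|x|^2/2},\qquad Z(s,y)=\int L_s(x,y)\,\mu(dx),\qquad m=\nabla_y\log Z .$$

For $s=1/(e^t-1)$, the map $x\mapsto\sqrt{s(1+s)}\,C^{-1/2}x$ sends $P^d_t$ to the law of $U_s=sX+W_s$. Here $W$ is a Brownian motion independent of $X$. Up to time $s$, the law $\mathbb P$ of $U$ has density $Z_s:=Z(s,U_s)$ with respect to Wiener measure $\mathbb W$. Moreover, $m(s,U_s)=\mathbb E[X\mid U_r,\ r\le s]$.

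Put $y_k=\sqrt{s_k(1+s_k)}\,C^{-1/2}Y_k$ and $y_0=0$. Tweedie's formula and the identity $\beta_k=\Delta_k/(s_{k+1}(1+s_k))$ turn (1) into

$$y_{k+1}=y_k+\Delta_k\mathbf 1_{k\ge1}\,m(s_k,y_k)+\sqrt{\Delta_k(1+\eta_k)}\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d), \tag{2}$$

where $\eta_k=\sigma_k^2/\tilde\beta_k-1\in[0,\Delta_k]$.

The accumulated noise variance is $v_k=\sum_{i<k}\Delta_i(1+\eta_i)$. The calibrated sampler has $v_k=s_k$. A standard sampler has $v_k>s_k$ for $k\ge2$, and at high resolution the denoiser $m$ can mistake this excess for signal.

## 3 Results

Section 3.1 gives the main estimate, Sections 3.2 and 3.3 give the two criteria, and Section 3.4 applies them to the choice of $C$. All proofs are in Appendix A.

### 3.1 A square function estimate on a fixed grid

**Lemma 3.1 (near crossings).** Let $B_k$ be a random walk from $0$ with $\mathcal N(0,1)$ steps. Let $(b_k)$ be any deterministic real sequence, and let $\tau=\min\{k\ge1:B_k>b_k\}$. For $t\ge1$,

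$$\sum_{k\ge1}\mathbb P(\tau\ge k,\ B_k\ge b_k-t)\le K_0t^2 .$$

The boundary needs no regularity. This lets us apply the lemma to level sets of likelihood ratios.

**Theorem 3.2.** Let $\mu$ be a finite measure with bounded support in $\mathbb R^d$, let $\Pi$ be an orthogonal projection, and let $a,\Delta>0$. Put

$$\mathcal E_s(\Pi,a)=\iint\mathbf 1\{\langle\Pi x,x'\rangle\ge a\}\,L_s(x,U_s)L_s(x',U_s)\,\mu(dx)\mu(dx')$$

and $\tau=\min\{k\ge1:Z_{k\Delta}>1\}$. Then

$$\mathbb E_{\mathbb W}\sum_{1\le k<\tau}\min\{1,\ \Delta a\,\mathcal E_{k\Delta}(\Pi,a)\}\le\frac{K_0}{a}\int|\Pi x|^2\,\mu(dx).$$

The quantity $a\mathcal E$ bounds the part of $|\nabla Z|^2$ that comes from pairs with inner product of order $a$. The estimate holds even when $\Delta a\gg1$, so that the likelihoods change by large factors within one step.

### 3.2 Main convergence theorem

**Theorem 3.3 (calibrated sampler).**

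(i) Suppose (L) holds. On the uniform schedule, for every $P_0\in\mathcal P(\Sigma)$,

$$\sup_d\operatorname{TV}(P^d_\delta,Q^d)+\operatorname{Err}(P_0)^3\le K\inf_{u\ge1}\big\{\Psi(u)+u\,\Psi(N)^{1/5}\big\}. \tag{3}$$

The right side tends to $0$ as $N\to\infty$.

(ii) Suppose (L) fails. There is one $P_0\in\mathcal P(\Sigma)$ such that $\operatorname{Err}(P_0)\ge r_0e^{-\delta/2}/4$ for every schedule.

**Remark 3.4.** Let $\rho_j\asymp j^{-1}(\log j)^{-\alpha}$ with $0<\alpha<1$. Then $\sum\rho_j=\infty$, but $\Psi(u)\asymp u^{-\alpha}$, so (3) decays polynomially in $N$. At $\alpha=0$, convergence fails. We do not claim that the exponents in our rates are optimal.

**Remark 3.5.** The failure in (ii) is caused by time discretization. For the same target, the exact reverse diffusion started from the calibrated Gaussian converges uniformly in $d$ as $T\to\infty$; see Appendix A.5.

### 3.3 Convergence of the standard sampler

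**Theorem 3.6 (standard samplers).**

(i) Suppose (G) holds. On the uniform schedule, $\operatorname{Err}(P_0)\le KN^{-1/9}$ for every $P_0\in\mathcal P(\Sigma)$ and all $\sigma_k^2\in[\tilde\beta_k,\beta_k]$.

(ii) Suppose (G) fails. There is one $P_0\in\mathcal P(\Sigma)$ such that $\operatorname{Err}(P_0)\ge r_0e^{-\delta/2}/4$ for every standard sampler and every schedule.

**Remark 3.7.** In both counterexamples the error is already visible in the mean of the first coordinate. Both targets are unbounded in the Cameron–Martin norm, so they fall outside the dimension-free hypotheses of [16].

The lower bounds concern scheme (1) run with the score at the working resolution. One can instead truncate the data at a resolution chosen from the desired accuracy and use the score of the truncated law; compare [9].

### 3.4 Choosing the noise covariance

**Corollary 3.8.** Fix $\Sigma$. Some positive diagonal trace-class $C$ makes the calibrated sampler resolution independent if and only if

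$$\sum_j\sqrt{\frac{\lambda_j}{1+\log_+(1/\lambda_j)}}<\infty .$$

For a standard sampler, such a $C$ exists if and only if the decreasing rearrangement of $(\lambda_j)$ decays geometrically.

For $\lambda_j\asymp j^{-p}$, the calibrated sampler therefore admits a suitable noise exactly when $p>2$, and a standard sampler never does. Brownian motion has $p=2$. The matched choice $C=\Sigma$ fails for both samplers and every $\Sigma$.

Neither criterion depends on $\delta$. Since $\mathcal W_2^2(P_0^d,P_\delta^d)\le\delta^2/4+\delta\operatorname{Tr}C$, the positive results also give resolution-independent approximation of $P_0$ itself.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

For $g\ge0$ on $\mathbb R$, put

$$\mathcal I(g)=\int\frac{g'^2}{g}=4\int\big((\sqrt g)'\big)^2,\qquad \mathcal J(g)=\int\frac{g'^4}{g^3}=256\int\big((g^{1/4})'\big)^4 .$$

Both functionals are convex and translation invariant, so they do not increase along $g_t=g*\mathcal N(0,t)$. With $\ell=\log g_t$, McKean's identity [12] reads $\frac d{dt}\mathcal I(g_t)=-\int g_t\,\ell''^2$ for $t>0$.

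Integration by parts gives $\mathcal J(g_t)=-3\int g_t\,\ell'^2\ell''$. There are no boundary terms, because $\ell'$ and $\ell''$ have all moments under a Gaussian convolution. By Cauchy–Schwarz, $\mathcal J(g_t)\le9\int g_t\,\ell''^2$. Writing $\phi$ for the standard normal density and integrating over $t\in(0,1)$, we get

$$\mathcal I(g*\phi)+\tfrac19\mathcal J(g*\phi)\le\mathcal I(g). \tag{4}$$

**Step 1: soft killing.** Let $\vartheta_k(y)=\min\{(y-b_k)_+,\pi/2\}$, and define

$$h_1=\phi,\qquad h_{k+1}=(h_k\cos^2\vartheta_k)*\phi .$$

By induction, $h_k$ dominates the density of $B_k$ on $\{\tau\ge k\}$. The removed masses $p_k=\int h_k\sin^2\vartheta_k$ have sum at most $1$.

Put $G_k(t)=\int_{b_k-t}^\infty h_k$ and $w=h_k^{1/4}$. Translating $w$ by $t+\frac12$ and using Minkowski's inequality gives

$$G_k(t)^{1/4}\le G_k(-\tfrac12)^{1/4}+(t+\tfrac12)\|w'\|_4 .$$

Since $\sin^2(1/2)>1/5$, we have $G_k(-\frac12)\le5p_k$. Hence

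$$G_k(t)\le40p_k+\tfrac1{32}(t+\tfrac12)^4\,\mathcal J(h_k)\qquad(t\ge0). \tag{5}$$

**Step 2: the case $t=1$.** The identity

$$\big((\sqrt h\cos\vartheta)'\big)^2+\big((\sqrt h\sin\vartheta)'\big)^2=\big((\sqrt h)'\big)^2+h\vartheta'^2$$

shows that $\mathcal I(h_k\cos^2\vartheta_k)\le\mathcal I(h_k)+4G_k(0)$. By (4) and (5),

$$\mathcal I(h_{k+1})+\tfrac19\mathcal J(h_{k+1})\le\mathcal I(h_k)+160p_k+\tfrac1{128}\mathcal J(h_k).$$

Summing over $k$, with $\mathcal I(\phi)=1$ and $\mathcal J(\phi)=3$, gives $\sum_k\mathcal J(h_k)\le K_0$. Then (5) gives $\sum_kG_k(1)\le K_0$.

**Step 3: general $t$.** Let $n=\lceil t^2\rceil$ and fix $1\le i\le n$. Condition on $B_i$, and apply Step 2 to the walk $(B_{i+nj}-B_i)/\sqrt n$ with boundary $(b_{i+nj}-B_i)/\sqrt n$. Dropping the constraints at other times only increases the probabilities. Thus the times $k=i+nj$, $j\ge0$, contribute at most $1+K_0$. Sum over $i$. ∎

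### A.2 Proof of Theorem 3.2

**Step 1: a one-dimensional bound.** Let $\kappa>0$, and let $F_k>0$ be deterministic $C^1$ functions with $(\log F_k)'\ge\kappa$. Put $\psi(D)=\min\{\kappa^2D,1/D\}$ and $\tau'=\min\{k\ge1:F_k(B_k)>1\}$. We claim that

$$\mathbb E\sum_{1\le k<\tau'}\psi(F_k(B_k))\le K_0. \tag{6}$$

Let $b_k=F_k^{-1}(1)$. For $h\ge0$ we have $\psi(F_k(b_k-h))\le\kappa^2e^{-\kappa h}$. By Lemma 3.1, the terms with $B_k<b_k-1$ contribute at most

$$\int_1^\infty\kappa^3e^{-\kappa t}K_0t^2\,dt\le2K_0 .$$

For the other terms, let $f_k$ be the density of $B_k$ on $\{\tau'\ge k\}$. It is a mixture of translates of $\phi$, and $\phi(y+t)+\phi(y-t)\ge\phi(y)$ for $|t|\le1$. Therefore

$$\sup_{[b_k-1,b_k]}f_k\le\int_{b_k-2}^\infty f_k .$$

A change of variables gives

$$\int\psi(F_k(y))\,dy\le\frac1\kappa\int_0^\infty\psi(D)\,\frac{dD}D=2 .$$

Lemma 3.1 with $t=2$ now proves (6).

**Step 2: a graph inequality.** Replacing $x$ by $\sqrt\Delta\,x$ and $a$ by $\Delta a$, we may assume $\Delta=1$. Write $x\sim x'$ if $\langle\Pi x,x'\rangle\ge a$, and put $r(x)=|\Pi x|/\sqrt a$. The relation is symmetric, and $x\sim x'$ implies $r(x)r(x')\ge1$.

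For a finite measure $\nu$, let $D(x)=\nu\{x':x'\sim x\}$ and $\mathcal E=\int D\,d\nu$. We claim the following weighted inequality of Caro–Wei type, in which the integrand is $0$ where $D=0$:

$$\min\{1,a\mathcal E\}\le3\int\min\{aD,\ r^2/D\}\,d\nu . \tag{7}$$

Let $A=\{aD^2>r^2\}$ and $l=\int_{A^c}D\,d\nu$. Let $e_A$ be the $\nu\otimes\nu$ mass of the related pairs in $A\times A$. By symmetry,

$$\mathcal E\le e_A+2l,\qquad \int_AD\,d\nu\le e_A+l .$$

If $e_A\le l$, then $a\mathcal E\le3al$, which gives (7). Otherwise

$$0<e_A\le\Big(\int_Ar\,d\nu\Big)^2\le\int_A\frac{r^2}D\,d\nu\int_AD\,d\nu\le2e_A\int_A\frac{r^2}D\,d\nu .$$

The last integral is then at least $1/2$, which again gives (7).

**Step 3: change of measure.** Apply (7) to $\nu_k(dx)=L_k(x,U_k)\mu(dx)$, with degrees $D_k(x)\le Z_k$. By the Cameron–Martin formula, the expectation in the theorem is at most

$$3\int_{r>0}r(x)^2\ \mathbb E_x\sum_{1\le k<\tau}\min\{\kappa_x^2D_k(x),\ 1/D_k(x)\}\ \mu(dx).$$

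Here $\kappa_x=a/|\Pi x|$, and $U_k=kx+W_k$ under $\mathbb E_x$.

Fix $x$, let $u=\Pi x/|\Pi x|$, and condition on the component of $W$ orthogonal to $u$. Then $D_k(x)=F_k(\langle u,W_k\rangle)$ for deterministic functions $F_k$. Every $x'\sim x$ has $\langle u,x'\rangle\ge\kappa_x$. So either all $F_k$ vanish or $(\log F_k)'\ge\kappa_x$.

Since $D_k\le Z_k$, we have $\tau\le\tau'$. By (6), the inner expectation is at most $K_0$. ∎

### A.3 Comparison with a continuous process

For $J\subset\{1,\dots,d\}$, let $X^J$ be $X$ with the coordinates outside $J$ set to zero. For $s\in[s_k,s_{k+1})$, let $\Gamma_s$ be diagonal, with entries $1$ on $J$ and $1+\eta_k$ elsewhere. Define

$$\bar U_s=sX^J+\int_0^s\Gamma_r^{1/2}\,dW_r,\qquad \bar m_s=\mathbb E[X^J\mid\bar U_s^J],$$

$$\mathcal D=\sum_{k=0}^{N-1}\int_{s_k}^{s_{k+1}}\big|\bar m_s-\mathbf 1_{k\ge1}m(s_k,\bar U_{s_k})\big|^2ds .$$

**Lemma A.1.** For every $\epsilon>0$, the laws of $\bar U_S$ and $y_N$ satisfy

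$$\operatorname{TV}(\bar U_S,y_N)\le\mathbb P(\mathcal D\ge\epsilon^2)+\epsilon+\Big(|J|\sum_k\eta_k^2\Big)^{1/2}.$$

*Proof.* We stop the Girsanov argument of [4]. In its own filtration, $\bar U$ satisfies $d\bar U=\bar m\,ds+\Gamma^{1/2}dB$, where $B$ is the innovation Brownian motion. Change the drift to $\mathbf 1_{k\ge1}m(s_k,\bar U_{s_k})$ until the running integral defining $\mathcal D$ reaches $\epsilon^2$.

Since $\Gamma\succeq I$, the new measure $\mathbb P'$ satisfies $\operatorname{KL}(\mathbb P\|\mathbb P')\le\epsilon^2/2$. Thus $\operatorname{TV}(\mathbb P,\mathbb P')\le\epsilon/2$. Under $\mathbb P'$, on $\{\mathcal D<\epsilon^2\}$, the process at the grid times coincides with (2), with $\eta_k$ replaced by $0$ on $J$. This accounts for the first two terms. Restoring $\eta_k$ on $J$ costs at most $|J|\sum\eta_k^2/4$ in relative entropy, by the chain rule. ∎

We need two further facts. On the uniform schedule, with $\Delta=S/N$, orthogonality of increments gives, as in [3],

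$$\mathbb E\sum_k\int_{s_k}^{s_{k+1}}|M_s-\mathbf 1_{k\ge1}M_{s_k}|^2ds\le\Delta\,\mathbb E|M_S|^2 \tag{8}$$

for every square-integrable martingale $M$.

Also, $|C^{1/2}m|\le1$. So each of $C^{1/2}\bar U_S$ and $C^{1/2}y_N$ is a vector of norm at most $S$ plus a Gaussian with covariance at most $S(1+S)C$. Their sixth moments are at most $K$. A maximal coupling and Hölder's inequality give

$$\mathcal W_2(C^{1/2}\bar U_S,C^{1/2}y_N)\le K\operatorname{TV}(\bar U_S,y_N)^{1/3}. \tag{9}$$

### A.4 Proof of Theorem 3.3(i)

Take $J=\{1,\dots,d\}$, so that $\bar U=U$. Put $\epsilon=\Psi(N)^{1/5}$; we may assume $\epsilon\le1$. Fix $u\ge1$, and let $Z_s^*=\sup_{r\le s}Z_r$.

Below, $a$ ranges over $1,2,4,\dots$, and $\Pi_a$ projects onto the coordinates with $\rho_j>e^{-20Sa}$. Summing a geometric series for each $j$ gives

$$\sum_{a\ge a'}\frac{\operatorname{Tr}(\Pi_aR)}a\le K\Psi(a'). \tag{10}$$

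Let $X'$ be an independent copy of $X$. Condition (L) implies $\sum\rho_j^{3/2}<\infty$, so

$$\mathbb E\langle(I-\Pi_a)X,X'\rangle^2\le\sum_{\rho_j\le e^{-20Sa}}\rho_j^2\le Ke^{-10Sa}. \tag{11}$$

We will also use the identity $\mathbb E_{\mathbb W}[L_s(x,U_s)L_s(x',U_s)]=e^{s\langle x,x'\rangle}$.

**Step 1: the range of $Z$.** Choose a dyadic $a_1\in(u/2,u]$, and let

$$G=\{x:|\Pi_ax|^2\le a\text{ for all }a\ge a_1\}.$$

By (10), $\mu(G^c)\le K\Psi(u)$. If $x,x'\in G$ and $2a\le\langle x,x'\rangle<4a$ with $a\ge a_1$, then $\langle(I-\Pi_a)x,x'\rangle\ge a$. Hence (11) gives

$$\mathbb E_{\mathbb W}\Big(\int_GL_S\,d\mu\Big)^2\le e^{2Sa_1}+K\sum_ae^{4Sa-10Sa}\le Ke^{2Su}.$$

Let $n=\lceil(2S+2)u\rceil$. The maximal inequality gives $\mathbb W(Z_S^*>e^n)\le e^{-n}$. By Cauchy–Schwarz,

$$\mathbb P(Z_S^*>e^n)\le\mu(G^c)+Ke^{-u}\le K\Psi(u).$$

Under $\mathbb P$, the process $1/Z$ is a positive martingale. After $Z$ first reaches $e^{i-1}$, it therefore falls below $\epsilon e^i$ with probability at most $e\epsilon$. A union bound over $1\le i\le n$ shows that the event

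$$\Omega=\{Z_S^*\le e^n,\ \ Z_s\ge\epsilon Z_s^*\text{ for all }s\le S\}$$

satisfies $\mathbb P(\Omega^c)\le K(\Psi(u)+u\epsilon)$.

**Step 2: decomposition of the gradient.** Choose a dyadic $a_0\in(N/2,N]$, and put $\Pi=\Pi_{a_0}$. For a pair $x,x'$, let

$$q_1=\langle\Pi x,x'\rangle,\qquad q_2=\langle(I-\Pi)x,x'\rangle,\qquad q=\max\{q_1,q_2\}.$$

Then $|(I-\Pi)\nabla Z|^2=\iint q_2\,L(x)L(x')\,d\mu\,d\mu$ and $\langle x,x'\rangle\le2q$.

By (11), the pairs with $q<2a_0$ contribute a term whose absolute value has $\mathbb W$-mean at most $e^{4Sa_0}\mathbb E|q_2|\le Ke^{-Sa_0}$.

If $2a\le q<4a$ with $a\ge a_0$, then $q_2<4a$, and at least one of

$$\langle\Pi x,x'\rangle,\qquad\langle(\Pi_a-\Pi)x,x'\rangle,\qquad\langle(I-\Pi_a)x,x'\rangle$$

is at least $a$. By (11), the pairs in the third case contribute at most $4a\,e^{8Sa}Ke^{-10Sa}/a^2$ in mean. Thus, for $s\le S$,

$$|(I-\Pi)\nabla Z(s,U_s)|^2\le\mathcal R_s+4\sum_{a\ge a_0}a\big(\mathcal E_s(\Pi,a)+\mathcal E_s(\Pi_a-\Pi,a)\big), \tag{12}$$

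where $\mathcal R_s\ge0$ and $\mathbb E_{\mathbb W}\mathcal R_s\le Ke^{-Sa_0}\le K\Psi(N)$.

**Step 3: summation over a grid.** Keep $a_0$ fixed, and let $h=S/N'$ for any integer $N'\ge1$. For $1\le i\le n$, define

$$V_i=\sum_{k=1}^{N'}\mathbf 1\{Z^*_{kh}\le e^i\}\,\min\big\{1,\ he^{-2i}|(I-\Pi)\nabla Z(kh,U_{kh})|^2\big\}.$$

Apply Theorem 3.2 to the measure $e^{-i}\mu$. With (10), (12) and the subadditivity of $\min\{1,\cdot\}$, it gives $\mathbb E_{\mathbb W}V_i\le Ke^{-i}\Psi(N)$. The density $Z_{kh}$ is at most $e^i$ wherever the $k$th term is nonzero. Hence $\mathbb E_{\mathbb P}V_i\le K\Psi(N)$.

Write $m_s^\perp=(I-\Pi)m(s,U_s)$. On $\Omega$, each $k$ has an $i\le n$ with $Z^*_{kh}\le e^i$ and $Z_{kh}\ge\epsilon e^{i-1}$. So on $\Omega$, the inequality $\sum_kh|m^\perp_{kh}|^2>\epsilon^2/8$ forces $\sum_iV_i\ge\epsilon^4/(8e^2)$. Since $\Psi(N)=\epsilon^5$, Markov's inequality yields

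$$\mathbb P\Big(\sum_{k=1}^{N'}h|m^\perp_{kh}|^2>\frac{\epsilon^2}8\Big)\le K(\Psi(u)+u\epsilon). \tag{13}$$

The path $m^\perp$ is continuous. Letting $N'\to\infty$ gives the same bound with $\int_0^S|m_s^\perp|^2ds$ in place of the sum.

**Step 4: conclusion.** By (8) and (10), the coordinates in the range of $\Pi$ contribute to $\mathcal D$ a term with mean at most $\Delta\operatorname{Tr}(\Pi R)\le K\epsilon^5$. The remaining coordinates contribute at most

$$2\int_0^S|m^\perp_s|^2ds+2\sum_{k=1}^N\Delta|m^\perp_{k\Delta}|^2 .$$

By (13) and its integral form, $\mathbb P(\mathcal D\ge\epsilon^2)\le K(\Psi(u)+u\epsilon)$. Lemma A.1 with $\eta_k=0$, together with (9), gives (3). Letting $N\to\infty$ and then $u\to\infty$ shows that the bound tends to zero. ∎

### A.5 Proof of Theorem 3.3(ii)

**The target.** Suppose (L) fails. On some infinite set of indices $j\ge2$ there are numbers $\rho_j'<1/e$ with

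$$c_j\le\rho_j'\le\rho_j,\qquad\rho'_j\to0,\qquad\sum_j\frac{\rho_j'}{\log(1/\rho'_j)}=\infty .$$

To see this, take $\rho'=\rho$ if $\rho_j\to0$. Otherwise take $\rho'_{j_i}=c/i$ along a subsequence on which $\rho_{j_i}\ge c>0$. Then discard finitely many indices and those with $\rho'_j<c_j$. This removes a finite part of the sum, because $C$ is trace class.

Put $s^*=S/8$ and $\pi_j=s^*\rho_j'/(2\log(1/\rho_j'))$. Then $\sum\pi_j=\infty$ and $\pi_j\to0$. Choose successive finite blocks $I_1,I_2,\dots$ of these indices with $\frac14\le\sum_{I_n}\pi_j\le\frac12$. Take them so far out that, for $j\in I_n$,

$$n^4\le\log\frac1{\pi_j}\le2\log\frac1{\rho_j'},\qquad \frac{4c_j}{s^*}\log\frac1{c_j}\le2^{-n-1}.$$

For $j\in I_n$, set $s_n^*=s^*(1+1/n)$ and $a_j=2\log(1/\pi_j)/s_n^*$. Then $\pi_ja_j\le2\rho_j$ and $c_ja_j\le2^{-n-1}$.

Let $X^{(n)}$ be independent vectors. Each takes the values $\pm\sqrt{a_j}\,e_j$, $j\in I_n$, with probability $\pi_j/2$ apiece, and is $0$ otherwise. Let $b$ be an independent fair bit, put $\theta=r_0/\sqrt{c_1}$, and define

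$$X_0=b\,\Big(r_0e_1+\sum_nC^{1/2}X^{(n)}\Big).$$

Then $|X_0|^2\le\frac14+\frac12$. The second moment operator is diagonal and at most $\Sigma$. So the law of $X_0$ lies in $\mathcal P(\Sigma)$.

**The denoiser.** Work at resolution $d=\max I_M$. The posterior odds of $b=1$ are

$$O(s,y)=e^{\theta y_1-s\theta^2/2}\prod_{n\le M}Z^{(n)},\qquad Z^{(n)}=1+\sum_{j\in I_n}\pi_j\big(e^{-sa_j/2}\cosh(\sqrt{a_j}\,y_j)-1\big).$$

Put $\ell_j(s,y)=\pi_j\exp(\sqrt{a_j}\,|y_j|-sa_j/2)$. Then

$$m_1=\frac{\theta O}{1+O},\qquad\frac12\le Z^{(n)}\le\frac34+\sum_{j\in I_n}\ell_j,\qquad|m_j|\le\sqrt{a_j}\,\min\{1,2\ell_j\}. \tag{14}$$

**The noise.** Fix a schedule, and use the same noise at all resolutions. Let $w_k$ be the accumulated noise in (2), whose coordinates are independent $\mathcal N(0,s_k)$ variables. Put $\ell^0_{j,k}=\ell_j(s_k,w_k)$.

For $k\ge1$ and $j\in I_n$, let $z=s_k/s_n^*\le8$ and $p=(1+z)/(2z)$. Then

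$$\mathbb E(\ell^0_{j,k})^p\le2\pi_j^{\,p-p(p-1)z}=2\pi_j^{\,1+(1-z)^2/(4z)} .$$

For large $n$, the exponent $p$ stays bounded and $|1-z|\ge1/(2n)$, even if $s_k=s^*$. Since $\log(1/\pi_j)\ge n^4$, it follows that

$$\mathbb E(\ell^0_{j,k})^p\le2\pi_j\exp\Big(-\tfrac1{128}\sqrt{\log(1/\pi_j)}\Big).$$

By Markov's inequality, $\sum_{j\in I_n}\mathbb P(\ell^0_{j,k}>a_j^{-2})\le e^{-n^2/200}$ for large $n$. If $s_k>s^*$, then $p<1$ for large $n$, and subadditivity of $t\mapsto t^p$ gives

$$\mathbb P\Big(\sum_{j\in I_n}\ell^0_{j,k}>\frac1{16}\Big)\le16e^{-n^2/128}.$$

By Borel–Cantelli, almost surely there is an $n_0$ such that the following hold for all $n\ge n_0$, $j\in I_n$ and $1\le k\le N$:

$$\ell^0_{j,k}\le a_j^{-2},\qquad \frac{4S}{a_j}\le\log2,\qquad\sum_{j'\in I_n}\ell^0_{j',k}\le\frac1{16}\ \text{ if }s_k>s^* .$$

**The sampler.** For these $j$, we show by induction on $k$ that $\ell_j(s_k,y_k)\le2\ell^0_{j,k}$. If this holds at all earlier steps, then (14) gives

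$$\sqrt{a_j}\,|y_{k,j}-w_{k,j}|\le\sum_{1\le i<k}4\Delta_i\,a_j\,\ell^0_{j,i}\le\frac{4S}{a_j}\le\log2,$$

which proves it at step $k$.

Thus $Z^{(n)}\le7/8$ whenever $n_0\le n\le M$ and $s_k>s^*$. The remaining factors of $O$ are bounded uniformly in $M$, since they involve finitely many coordinates, each with bounded drift. So $O(s_k,y_k)\to0$ almost surely as $M\to\infty$, for every $s_k>S/8$.

The steps with $s_k\le S/8$ have total length at most $S/4$. Therefore $\limsup_M\mathbb E\,y_{N,1}\le\theta S/4$, whereas $\mathbb E\,U_{S,1}=\theta S/2$. The distance $\mathcal W_2$ dominates the difference of means. In the original coordinates, this gives

$$\operatorname{Err}(P_0)\ge\frac{\sqrt{c_1}\,\theta S}{4\sqrt{S(1+S)}}=\frac{r_0e^{-\delta/2}}4 .\qquad∎$$

**Proof of Remark 3.5.** For this target and every $d$,

$$\mathbb E_{\mathbb W}Z_s^2=\mathbb E\,e^{s\langle X,X'\rangle}\le\exp\Big(s\theta^2+\sum_n\sum_{j\in I_n}\pi_j^2(e^{sa_j}-1)\Big).$$

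For $s\le s^*/4$, the summands are at most $\pi_j^{3/2}$, which is summable over the blocks. So the right side tends to $1$ as $s\to0$, and the initialization error vanishes in total variation uniformly in $d$. The exact reverse diffusion does not increase total variation, and the argument for (9) converts this to $\mathcal W_2$. ∎

### A.6 Proof of Theorem 3.6(i)

By (G), we can relabel the $d$ coordinates so that $\rho_j\le Ke^{-\kappa j}$, with $\kappa>0$ independent of $d$. We may assume $N$ is large. Let $n=\lceil100\kappa^{-1}\log N\rceil$, and use Lemma A.1 with $J=\{1,\dots,\min(n,d)\}$. Write $x^\perp=x-x^J$.

Fix $k\ge1$, and put $s=s_k$, $v=v_k$ and $y=\bar U_s$. Then $1\le v/s\le1+\Delta$. Let $\nu$ be the conditional law of $X$ given $y^J$, and put $L^\perp(x)=L_s(x^\perp,y)$. We have

$$m(s,y)=\frac{\int xL^\perp d\nu}{\int L^\perp d\nu},\qquad\bar m_s=\int x^J\,d\nu .$$

The coordinates of $y$ outside $J$ are $\mathcal N(0,v)$, independent of each other and of $\nu$. We show that $\Theta=\int(1+|x|)\,|L^\perp-1|\,d\nu$ is small.

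Let $\Lambda_j$ be the likelihood ratio of $\mathcal N(0,v)$ to $\mathcal N(0,s)$ on coordinates $n+1,\dots,j$. Its mean is at most $(1-\Delta^2)^{-j/2}\le e^{\kappa j/16}$. Hence the event

$$\mathcal T=\{\Lambda_j\le e^{\kappa j/8}\text{ for all }n<j\le d\}$$

fails with probability at most $Ke^{-\kappa n/16}$.

Let $j(x)$ be the largest $j$ with $|x_j|>e^{-\kappa j/4}$, or $0$ if there is none. There are two cases.

- If $j(x)\le n$, then $\mathbb E(L^\perp(x)-1)^2\le e^{(2v-s)|x^\perp|^2}-1\le Ke^{-\kappa n/2}$.
- If $j(x)=j>n$, change the variance from $v$ to $s$ on coordinates $n+1,\dots,j$. This gives
$$\mathbb E[L^\perp(x)\mathbf 1_{\mathcal T}]\le e^{\kappa j/8}\exp\Big(\frac{v-s}2\sum_{i>j}x_i^2\Big)\le Ke^{\kappa j/8}.$$

Chebyshev's inequality gives $\mu\{j(x)=j\}\le Ke^{-\kappa j/2}$. By Cauchy–Schwarz, $\int_{j(x)=j}(1+|x|)\,d\mu\le Ke^{-\kappa j/4}$. Since $\mathbb E\nu=\mu$, summing over the cases yields $\mathbb E[\Theta\mathbf 1_{\mathcal T}]\le Ke^{-\kappa n/8}$.

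Let $\bar x=\int x\,d\nu$. Then $\mathbb E|\bar x|^2\le K$ and $\mathbb E|\bar x^\perp|^2\le Ke^{-\kappa n}$. So, outside an event of probability $KN^{-2}$,

$$\Theta\le N^{-2},\qquad|\bar x|\le N,\qquad|\bar x^\perp|\le N^{-1}.$$

When these hold,

$$|m(s,y)-\bar m_s|\le2\Theta(1+|\bar x|)+|\bar x^\perp|\le5/N .$$

A union bound over $k$, with (8) applied to $\bar m$, gives $\mathbb P(\mathcal D\ge\epsilon^2)\le K/(N\epsilon^2)$ for $\epsilon\le1$. Also $|J|\sum\eta_k^2\le nS^2/N$. Lemma A.1 with $\epsilon=N^{-1/3}$ and (9) give

$$\mathcal W_2(C^{1/2}\bar U_S,C^{1/2}y_N)\le KN^{-1/9}.$$

Finally, couple $U_S$ and $\bar U_S$ by rescaling the noise outside $J$. This gives

$$\mathcal W_2(C^{1/2}U_S,C^{1/2}\bar U_S)\le S\Big(\|C\|\sum_{n<j\le d}\rho_j\Big)^{1/2}+(\sqrt{v_N}-\sqrt S)\sqrt{\operatorname{Tr}C}\le\frac KN .\qquad∎$$

### A.7 Proof of Theorem 3.6(ii)

Since (G) fails, we can choose numbers $u_n\ge n+1$ and successive finite blocks $I_n\subset\{2,3,\dots\}$ such that

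$$\rho_j\ge e^{-u_n}\ \text{ on }I_n,\qquad|I_n|\ge n^3u_n,\qquad\sum_{j\in I_n}c_j\le\frac12 .$$

Let $\theta=r_0/\sqrt{c_1}$. For each $n$, with probability $e^{-u_n}$, take

$$X_0=C^{1/2}\Big(\theta e_1+\frac1n\sum_{j\in I_n}\pm e_j\Big),$$

with independent fair signs. With the remaining probability, which exceeds $1/2$, take $X_0=0$. This law belongs to $\mathcal P(\Sigma)$.

Fix a schedule and a standard sampler, and work at resolution $d=\max I_n$. Let $s_k>S/8$. Then $k\ge2$, so $v_k>s_k$. The posterior odds $O$ of $\{X_0\ne0\}$ satisfy

$$\log O(s_k,y_k)\ge-u_n+\theta y_{k,1}-\frac{S\theta^2}2+\frac1{n^2}\sum_{j\in I_n}\Big(n^2\log\cosh\frac{y_{k,j}}n-\frac{s_k}2\Big).$$

Let $w_k$ be the accumulated noise, whose coordinates are independent $\mathcal N(0,v_k)$ variables. For $j\in I_n$ we have $|m_j|\le1/n$, so $|y_{k,j}-w_{k,j}|\le S/n$. The inequality $\log\cosh t\ge t^2/2-t^4/12$ shows that each summand is at least

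$$\tfrac12(w_{k,j}^2-s_k)-K(1+w_{k,j}^4)/n .$$

By the law of large numbers, their average exceeds $(v_k-s_k)/4$ with probability tending to one. Also $y_{k,1}\ge w_{k,1}$ and $|I_n|/n^2\ge nu_n$. Hence $O\to\infty$ in probability as $n\to\infty$, and $m_1=\theta O/(1+O)\to\theta$.

The steps with $s_k>S/8$ have total length at least $3S/4$, and $m_1\ge0$ at every step. Thus $\liminf_n\mathbb E\,y_{N,1}\ge3\theta S/4$, whereas $\mathbb E\,U_{S,1}\le\theta S/2$. The conclusion follows as in A.5. ∎

### A.8 Proof of Corollary 3.8

Let $l(t)=1+\log_+(1/t)$. If the series converges, take $c_j=\sqrt{\lambda_j/l(\lambda_j)}$. Then $\rho_j=\sqrt{\lambda_j\,l(\lambda_j)}$ and $\rho_j/l(\rho_j)\sim2c_j$, so (L) holds.

Conversely, suppose $C$ is trace class and (L) holds. For large $j$ we have $\rho_j\ge\lambda_j$, and hence

$$\sqrt{\frac{\lambda_j}{l(\lambda_j)}}\le\sqrt{\frac{c_j\rho_j}{l(\rho_j)}}\le c_j+\frac{\rho_j}{l(\rho_j)} .$$

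So the series converges.

If $(\lambda_j)$ decays geometrically after rearrangement, then $c_j=\sqrt{\lambda_j}$ is summable and gives (G). Conversely, $\lambda_j\le\|C\|\rho_j$, so (G) forces such decay. Theorems 3.3 and 3.6 complete the proof. ∎
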